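# CONJUGATE DUALITY IN THE MEAN FOR CONCAVE MAXIMIZATION PROBLEMS AND AN APPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:R^n_+\to R_+$ be a nonzero continuous concave homogeneous function and $X\subset R^n_+$ a compact convex normal set with nonempty interior. Their conjugates $f^*$ and $P$ satisfy $\max_Xf\cdot\max_Pf^*=1$. We ask what remains of this equation when the maxima are replaced by integrals, and prove that $\int_Xf\cdot\int_Pf^*\ge 1/(2(n+1)!)$. For the product of $k$ such criteria on disjoint blocks of variables, the bound is $1/(2^k(n+k)!)$. Both bounds are sharp, and we determine all cases of equality. The proof applies the recent solution of the symmetric Mahler conjecture to a convex body that turns conjugation into polarity. As an application, we obtain a sharp relation between expected output under uniform supplies and expected cost under exponential prices.

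## 1. Introduction

The conjugate duality of Thach [14] associates with the problem $\max\{f(x):x\in X\}$ the problem $\max\{f^*(p):p\in P\}$, where

$$f^*(p)=\frac1{\sup\{f(x):p^Tx\le1,\ x\ge0\}},\qquad P=\{p\ge0:p^Tx\le1\ \ \forall x\in X\}.$$

Thach and Thang [15] developed it for polyhedral criteria and vector-maximization problems. Thang and Truong [16] extended it to all increasing continuous concave homogeneous criteria, and showed that the two optimal values have product $1$. The scheme uses both polarities of Fulkerson [4]: blocking for the objective and anti-blocking for the feasible set. Objectives of this kind are also called antinorms [11].

The duality equation concerns the best activity and the best price. Does duality also prevent the two problems from both being poor over their feasible sets as a whole? More precisely, for full-dimensional compact convex normal sets $X$, how small can $\int_Xf\cdot\int_Pf^*$ be? Concavity gives $\int_Xf\ge|X|\max_Xf/(n+1)$, and Saint-Raymond [13] proved that $|X||P|\ge1/n!$. Together with the duality equation, this gives the lower bound $1/((n+1)(n+1)!)$. We show that the true minimum is

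$$\frac1{2(n+1)!}.$$

For $k$ criteria on disjoint blocks we integrate their product, which is the volume of the box that an activity dominates in the criterion space. The minimum is then $1/(2^k(n+k)!)$. In both cases it is attained exactly when, up to a change of units, $X$ is the stable set polytope of a cograph and each criterion is a linear or Leontief function of a class of twin vertices.

Two special cases were known. When every criterion is a single coordinate, the inequality follows from Saint-Raymond's inequality with monomial weights [13]. When $k=1$, $X$ is a cube, and both $\{f\ge1\}$ and $\{f^*\ge1\}$ are polyhedra with $0$–$1$ vertices, it follows from the energy bounds of Lovász [7], which extend those of Lyons, Pemantle and Peres [8]. We know of no earlier sharp bound for general criteria.

Our main external tool is the symmetric Mahler inequality with its equality cases, proved in the 2026 preprint [10]. It does not apply directly, since the region under the graph of $f$ is not symmetric and its reflections in the coordinate hyperplanes do not in general form a convex set. We construct a different symmetric body, which has the right polar and at most the volume of those reflections. The construction is related to the Cayley bodies of anti-blocking sets in [1, 3], and our volume estimate treats one coordinate at a time, like the compressions in [2]. Lian and Xue [6] have applied the Mahler inequality to an auxiliary body in one more dimension for a different problem.

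Section 2 contains the inequalities and their equality cases, first for scalar-maximization and then for vector-maximization problems. Section 3 gives the application to random supplies and prices.

## 2. Conjugate Duality in the Mean

### 2.1. Scalar-Maximization Problems

By a *production function* we mean a continuous concave positively homogeneous function $f:R^n_+\to R_+$ that is not identically zero. Such a function is superadditive, increasing, and positive at every $x>0$. Its conjugate can be written as

$$f^*(p)=\inf\{p^Tx:x\ge0,\ f(x)\ge1\}.$$

It is again a production function, and $f^{**}=f$ (see [16]). For $p\in R^n$ and $s\ge0$, the definition gives

$$sf(x)\le p^Tx\ \ \forall x\ge0\quad\Longleftrightarrow\quad p\ge0\ \text{ and }\ s\le f^*(p).\tag{2.1}$$

A *normal body* is a compact convex set $X\subset R^n_+$ with nonempty interior such that $0\le y\le x\in X$ implies $y\in X$. Its lower conjugate $P$ is a normal body whose lower conjugate is $X$.

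We write $|A|$ for volume, $x^+$ and $x^-$ for the positive and negative parts of $x$, and $1_S$ for the indicator vector of $S$. The symmetric bodies $\hat X=\{x:x^++x^-\in X\}$ and $\hat P$ are polar to each other.

A *rescaling* replaces $X$ and $f(x)$ by $\Lambda X$ and $f(\Lambda^{-1}x)$, where $\Lambda$ is a positive diagonal matrix. It does not change $\int_Xf\cdot\int_Pf^*$.

**Example 2.1.** Let $a>0$ in $R^m$ and $A=\sum_ja_j$. The linear function $a^Tx$ and the Leontief function $\min_jp_j/a_j$ are conjugate. With $\Delta_m=\{p\ge0:\sum_jp_j\le1\}$ we have

$$\int_{[0,r]^m}a^Tx\,dx=\frac A2r^{m+1},\qquad \int_{\rho\Delta_m}\min_j\frac{p_j}{a_j}\,dp=\int_0^{\rho/A}\frac{(\rho-As)^m}{m!}ds=\frac{|\rho\Delta_{m+1}|}A.\tag{2.2}$$

For $r=\rho=1$ the product is $1/(2(m+1)!)$.

A *Hanner body* is an invertible linear image of a polytope built from symmetric segments by Cartesian products and by convex hulls in complementary subspaces. By induction on this construction, $y^Tz=\pm1$ whenever $y$ is a vertex of a Hanner body and $z$ is a vertex of its polar.

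A *cograph* is a graph built from single vertices by disjoint unions and complete joins. For a cograph $G$ on $\{1,\dots,n\}$, with complement $\bar G$, put

$$X_G=\operatorname{conv}\{1_S:S\text{ is stable in }G\}.$$

The following standard facts also follow by induction.

- The lower conjugate of $X_G$ is $X_{\bar G}$. Thus $X_G=\{x\ge0:1_C^Tx\le1\text{ for all cliques }C\}$.
- Every maximal clique meets every maximal stable set.
- The vertices of $\hat X_G$ are the vectors $x$ with $x^++x^-=1_S$, where $S$ is a maximal stable set.

We use three known results.

**Theorem 2.2.**

(i) ([10]) *Every origin-symmetric convex body $K\subset R^d$ satisfies $|K||K^\circ|\ge4^d/d!$, with equality if and only if $K$ is a Hanner body.*

(ii) ([5]) *An origin-symmetric convex body is a Hanner body if and only if, in its norm, any three pairwise intersecting closed balls have a common point.*

(iii) ([9, 12, 13]) *Every normal body satisfies $|X||P|\ge1/n!$, with equality if and only if $X=X_G$ for a cograph $G$, after a rescaling.*

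The property in (ii) passes to the range of a projection of norm one, since one may project the common point. Therefore:

$$K\text{ a Hanner body},\ \ \pi\text{ a linear projection},\ \ \pi K\subset K\quad\Longrightarrow\quad\pi K\text{ is a Hanner body}.\tag{2.3}$$

We now define the body on which the proof rests:

$$K(f,X)=\{(u-v,t)\in R^n\times R:\ u,v\ge0,\ u+v\in X,\ -f(v)\le t\le f(u)\}.\tag{2.4}$$

It is compact, and it is convex because $f$ is concave. Exchanging $u$ and $v$ shows that it is origin-symmetric. Taking $v=0$ shows that it has nonempty interior.

**Lemma 2.3.** *Let $\Phi$ be continuous, concave and positively homogeneous on $R^n_+\times R^n_+$. Then $\Phi(u,v)\le1$ whenever $u+v\in X$ if and only if there is $w\in P$ such that $\Phi(u,v)\le w^T(u+v)$ for all $u,v\ge0$.*

*Proof.* The second condition clearly implies the first. Under the first, homogeneity gives $\Phi(u,v)\le\max_{w\in P}w^T(u+v)$ for all $u,v\ge0$. By the minimax theorem, with $\Sigma=\{(u,v)\ge0:\sum_j(u_j+v_j)=1\}$,

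$$\min_{w\in P}\max_{\Sigma}\big(\Phi(u,v)-w^T(u+v)\big)=\max_\Sigma\min_{w\in P}\big(\Phi(u,v)-w^T(u+v)\big)\le0.$$

Homogeneity finishes the proof. □

**Proposition 2.4.** *We have $K(f,X)^\circ=\{(-q,2s):(q,s)\in K(f^*,P)\}$.*

*Proof.* Maximizing over $t$ in (2.4), we see that $(-q,2s)\in K(f,X)^\circ$ if and only if

$$\Phi(u,v)=-q^T(u-v)+2s^+f(u)+2s^-f(v)$$

is at most $1$ whenever $u,v\ge0$ and $u+v\in X$. Apply Lemma 2.3 and put $p=(w+q)/2$, $p'=(w-q)/2$. The condition becomes the existence of $p,p'$ with $p-p'=q$, $p+p'\in P$ and

$$s^+f(u)+s^-f(v)\le p^Tu+p'^Tv\qquad\forall u,v\ge0.$$

By (2.1), this inequality is equivalent to $p,p'\ge0$ and $-f^*(p')\le s\le f^*(p)$. □

**Lemma 2.5.** *Let $Y\subset R^n$ be compact and convex. Let $D$ be a measurable set each of whose points has the form $u-v$, where $v\ge0$ and the box $[u,u+v]$ lies in $Y$. Then $|D|\le2^n|Y|$.*

*Proof.* For a compact convex set $Z$ put

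$$T_jZ=\{2y-z:\ y,z\in Z,\ z-y\in R_+e_j\}.$$

This set is compact and convex. On each line parallel to $e_j$, the operation replaces the chord $[\alpha,\beta]$ of $Z$ by $[2\alpha-\beta,\beta]$. Hence $|T_jZ|=2|Z|$.

If $Z$ contains a box with $j$-th side $[\alpha,\beta]$, then $T_jZ$ contains the same box with that side replaced by $[2\alpha-\beta,\beta]$. So $[u,u+v]\subset Y$ implies $[u-v,u+v]\subset T_n\cdots T_1Y$. Thus $D\subset T_n\cdots T_1Y$. □

For $t\ge0$ put

$$Y_t=\{u\in X:f(u)\ge t\},\qquad K_t=\{x:(x,t)\in K(f,X)\}.$$

A point of $K_t$ has the form $u-v$ with $u,v\ge0$, $f(u)\ge t$ and $u+v\in X$. Since $f$ is increasing and $X$ is normal, $[u,u+v]\subset Y_t$. Lemma 2.5 and integration in $t$ give

$$|K_t|\le2^n|Y_t|,\qquad |K(f,X)|\le2^{n+1}\int_Xf.\tag{2.5}$$

Next we describe the extremal problems. Two vertices of a graph are *twins* if they have the same neighbours among the remaining vertices. We call $f$ *adapted* to a cograph $G$ if, for some nonempty set $M$ and some numbers $a_j>0$, one of the following holds:

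(a) $f(x)=\sum_{j\in M}a_jx_j$, and $M$ consists of pairwise nonadjacent twins;

(b) $f(x)=\min_{j\in M}x_j/a_j$, and $M$ consists of pairwise adjacent twins.

Passing to $f^*$ and $\bar G$ exchanges (a) and (b).

**Lemma 2.6.** *Let $f$ be adapted to $G$. Let $G'$ be the cograph obtained by adding one more twin to $M$, nonadjacent to $M$ in case* (a) *and adjacent to $M$ in case* (b). *If $\omega,\omega'$ are continuous functions of the coordinates of $G$ outside $M$, then*

$$\int_{X_G}f\omega\cdot\int_{X_{\bar G}}f^*\omega'=\frac12\int_{X_{G'}}\omega\cdot\int_{X_{\bar G'}}\omega'.$$

*Proof.* By symmetry we may assume (a). Let $M$ have $m$ elements, and fix the coordinates outside $M$.

A clique contains at most one of the twins, and that twin may be replaced by any other. So the sections of $X_G$ and $X_{G'}$ are either both empty or equal to $[0,r]^m$ and $[0,r]^{m+1}$, with the same $r$.

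A maximal stable set contains all of the twins or none. So the sections of $X_{\bar G}$ and $X_{\bar G'}$ are either both empty or equal to $\rho\Delta_m$ and $\rho\Delta_{m+1}$, with the same $\rho$.

Now apply (2.2) and Fubini's theorem. □

**Theorem 2.7.** *For every production function $f$ and every normal body $X\subset R^n_+$,*

$$\int_Xf(x)\,dx\cdot\int_Pf^*(p)\,dp\ \ge\ \frac1{2(n+1)!}.\tag{2.6}$$

*Equality holds if and only if, after a rescaling, $X=X_G$ for a cograph $G$ and $f$ is adapted to $G$.*

*Proof.* Put $K=K(f,X)$ and $L=K(f^*,P)$. Theorem 2.2(i), Proposition 2.4 and (2.5) give

$$\frac{4^{n+1}}{(n+1)!}\le|K||K^\circ|=2|K||L|\le2\cdot4^{n+1}\int_Xf\cdot\int_Pf^*.\tag{2.7}$$

This proves (2.6). For an adapted function, equality follows from Lemma 2.6 with $\omega=\omega'=1$ and Theorem 2.2(iii) applied to $G'$.

Conversely, suppose that equality holds. Then $K$ is a Hanner body, $|K|=2^{n+1}\int_Xf$, and $|K_t|=2^n|Y_t|$ for almost every $t>0$. The same statements hold for the dual problem.

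The projection $(x,t)\mapsto(x,0)$ maps $K$ onto its section $\hat X\times\{0\}$. By (2.3), $\hat X$ is a Hanner body, so $|X||P|=1/n!$. After a rescaling we may therefore assume that $X=X_G$ and $P=X_{\bar G}$ for a cograph $G$.

Define $a,c\in R^n_+$ by $a_j=f(e_j)$ and $c_j=f^*(e_j)$. Superadditivity gives $f(x)\ge a^Tx$ and $f^*(p)\ge c^Tp$.

*Step 1. For every clique $C$ and every stable set $S$,*

$$f^*(1_C)=c^T1_C,\qquad f(1_S)=a^T1_S.\tag{2.8}$$

By symmetry it suffices to prove the first identity. We compare $|K_t|$ and $|Y_t|$ as $t\downarrow0$.

Let $V$ be the vertex set of $\hat P$. For $q\in V$, let $\alpha_q>0$ be the area of the facet $\{x\in\hat X:q^Tx=-1\}$ divided by $\|q\|_2$. If $x=u-v\in K_t$ as in (2.4), then

$$q^Tx=2(q^+)^Tu+2(q^-)^Tv-(q^++q^-)^T(u+v)\ge2tf^*(q^+)-1.$$

Thus $K_t$ lies in the polytope obtained by moving the facets of $\hat X$ inward by these amounts. The first variation of the volume of a polytope gives

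$$|\hat X|-|K_t|\ge2t\sum_{q\in V}\alpha_qf^*(q^+)+o(t).\tag{2.9}$$

Fix $\varepsilon>0$. For each $j$ choose $z^j\ge0$ with $f(z^j)\ge1$ and $z^j_j\le c_j+\varepsilon$. Let $N$ bound all coordinates of these vectors. A point $x\in X\setminus Y_t$ dominates none of the vectors $tz^j$. Hence either two of its coordinates are less than $Nt$, or $x_j<t(c_j+\varepsilon)$ for some $j$. Let $\sigma_j$ be the area of $X\cap\{x_j=0\}$. Since $X$ is normal,

$$|X|-|Y_t|\le t\sum_j(c_j+\varepsilon)\sigma_j+O(t^2).$$

The projection of $\hat X$ along $e_j$ has area $2^{n-1}\sigma_j=\sum_{q\in V}\alpha_qq_j^+$. As $\varepsilon$ is arbitrary, we obtain

$$2^n(|X|-|Y_t|)\le2t\sum_{q\in V}\alpha_qc^Tq^++o(t).\tag{2.10}$$

The left sides of (2.9) and (2.10) agree for almost every $t$. Therefore

$$\sum_{q\in V}\alpha_q\big(f^*(q^+)-c^Tq^+\big)\le0.$$

Every term is nonnegative, so every term vanishes. The indicator vector of any clique equals $q^+$ for some $q\in V$, which proves (2.8).

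*Step 2. Vertices of $K$ and $L$.* Since $K$ is a Hanner body, Proposition 2.4 shows that

$$-q^Tx+2st=\pm1\quad\text{for all vertices }(x,t)\text{ of }K\text{ and }(q,s)\text{ of }L.\tag{2.11}$$

Let $x$ be a vertex of $\hat X$. Then $x^++x^-$ is a maximal element of $X$, so the only representation $x=u-v$ allowed in (2.4) is $u=x^+$, $v=x^-$. Hence the fibre of $K$ over $x$ is

$$[-f(x^-),f(x^+)],\tag{2.12}$$

and its endpoints give vertices of $K$. The same holds for $L$ over the vertices of $\hat P$.

*Step 3. The case $a\ne0$ and $c\ne0$.* By (2.1), $a_jc_l\le e_l^Te_j$. So $a$ and $c$ are both supported on the same single index $j$. Choose a maximal stable set $S$ and a maximal clique $C$ containing $j$. By (2.8) and (2.12), $(1_S,a_j)$ and $(1_C,c_j)$ are vertices of $K$ and $L$. Then (2.11) gives $a_jc_j=1$.

Since $a_jx_j\le f(x)\le x_j/c_j$, we conclude that $f(x)=a_jx_j$. This function is adapted to $G$.

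By symmetry, it remains to treat the case $c=0$.

*Step 4. If $c=0$, then $f$ is linear.* By (2.8) and Step 2, $(q,0)$ is a vertex of $L$ for every $q\in V$. Let $(x,t)$ be any vertex of $K$. By (2.11), for each maximal clique $C$, all the sums $\sum_{j\in C}\pm x_j$ equal $\pm1$. Taking the largest sum, and then the mean of the squared sums, gives

$$\sum_{j\in C}|x_j|=\sum_{j\in C}x_j^2=1.$$

So exactly one $x_j$ with $j\in C$ is nonzero, and it has modulus $1$. It follows that $x^++x^-=1_S$, where $S$ meets every maximal clique exactly once. Such a set is a maximal stable set. By (2.12) and (2.8),

$$-a^Tx^-\le t\le a^Tx^+.$$

This holds for every vertex of $K$. As $K$ has nonempty interior, $a\ne0$. With $\ell(x)=a^Tx$ we obtain $K\subset K(\ell,X)$, and (2.5) gives

$$2^{n+1}\int_Xf=|K|\le|K(\ell,X)|\le2^{n+1}\int_X\ell.$$

Since $f\ge\ell$, continuity and homogeneity yield $f=\ell$.

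*Step 5. The support $M$ of $a$ consists of nonadjacent twins.* For $y\in X$ put

$$\mu(y)=\max\{a^Tw:y\le w\in X\},\qquad\mu_j(y)=\max\{w_j:y\le w\in X\}.$$

Substituting $u=(w+x)/2$ and $v=(w-x)/2$ in (2.4), we find that the fibre of $K$ over $x\in\hat X$ has length $\mu(x^++x^-)$. Hence $\int_X\mu=2^{-n}|K|=2\int_X\ell$.

Integration along lines parallel to $e_j$ gives $\int_X\mu_j=2\int_Xy_j\,dy$. Since $\mu\le\sum_ja_j\mu_j$, these two functions agree almost everywhere.

As $y\to0$ we have $\mu_j(y)\to1$, while $\mu(y)\le\max_X\ell$. So $\max_X\ell\ge\sum_ja_j$. This forces $1_M\in X$, that is, $M$ is stable.

Finally, take a vertex $(q,s)$ of $L$ with $s\ne0$. For a maximal stable set $S$, apply (2.11) to the vertices $(1_S,0)$ and $(1_S,a^T1_S)$ of $K$. Subtracting gives $a^T1_S\in\{0,1/|s|\}$. Some maximal stable set contains $M$, so $1/|s|=a^T1_M$. Thus every maximal stable set contains $M$ or misses it.

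If a vertex $j\notin M$ were adjacent to $l\in M$ but not to $l'\in M$, a maximal stable set containing $j$ and $l'$ would contradict this. So the vertices of $M$ are twins, and (a) holds. □

### 2.2. Vector-Maximization Problems

Write $R^n=R^{n_1}\times\dots\times R^{n_k}$ and $x=(x^1,\dots,x^k)$. Let $f_i$ be a production function on $R^{n_i}_+$, and let $X\subset R^n_+$ be a normal body. The primal problem maximizes the criteria $f_i(x^i)$ over $X$, and its dual maximizes the criteria $f_i^*(p^i)$ over $P$ [15, 16]. We may regard $f_i$ as a production function on $R^n_+$. Its conjugate is then $f_i^*(p^i)$.

**Theorem 2.8.** *Under these assumptions,*

$$\int_X\prod_{i=1}^kf_i(x^i)\,dx\cdot\int_P\prod_{i=1}^kf_i^*(p^i)\,dp\ \ge\ \frac1{2^k(n+k)!}.\tag{2.13}$$

*Equality holds if and only if, after a rescaling, $X=X_G$ for a cograph $G$ and every $f_i$ is adapted to $G$.*

*Proof.* Put $f(x)=(f_1(x^1),\dots,f_k(x^k))$, and define $f^*$ likewise. Define $K=K(f,X)$ and $L=K(f^*,P)$ by (2.4), now with $t\in R^k$ and componentwise inequalities. These are origin-symmetric convex bodies in $R^{n+k}$.

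Apply Lemma 2.3 to

$$\Phi(u,v)=-q^T(u-v)+2\sum_{i=1}^k\big(s_i^+f_i(u^i)+s_i^-f_i(v^i)\big).$$

As in Proposition 2.4, $(-q,2s)\in K^\circ$ if and only if there are $p,p'$ with $p-p'=q$, $p+p'\in P$ and

$$\sum_{i=1}^k\big(s_i^+f_i(u^i)+s_i^-f_i(v^i)\big)\le p^Tu+p'^Tv\qquad\forall u,v\ge0.$$

The blocks are disjoint, so this splits into $2k$ inequalities of the form (2.1). Together they say that $p,p'\ge0$ and $-f^*(p')\le s\le f^*(p)$. Hence

$$K^\circ=\{(-q,2s):(q,s)\in L\},\qquad |K^\circ|=2^k|L|.$$

Define $K_t$ and $Y_t$ as before, for $t\in R^k_+$. Lemma 2.5 again gives $|K_t|\le2^n|Y_t|$. Exchanging $u^i$ and $v^i$ shows that $K$ is invariant under the simultaneous change of sign of $x^i$ and $t_i$. Therefore

$$|K|=2^k\int_{R^k_+}|K_t|\,dt\le2^{n+k}\int_{R^k_+}|Y_t|\,dt=2^{n+k}\int_X\prod_if_i.$$

The same estimate holds for $L$. Now (2.13) follows from Theorem 2.2(i) in dimension $n+k$.

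Suppose that every $f_i$ is adapted to $G$. Adding a twin to one class leaves the other criteria adapted. So we may apply Lemma 2.6 $k$ times. The left side of (2.13) becomes $2^{-k}|X_H||X_{\bar H}|$ for a cograph $H$ on $n+k$ vertices, and Theorem 2.2(iii) gives equality.

Conversely, suppose that equality holds. Then $K$ is a Hanner body, and $|K_t|=2^n|Y_t|$ for almost every $t\in R^k_+$.

This identity extends to every $t\in R^k_+$. Indeed, choose $t'>t$ tending to $t$ for which it holds. The level sets of the $f_i$ are null, so $|Y_{t'}|\to|Y_t|$. Since $K_{t'}\subset K_t$, we get $|K_t|\ge2^n|Y_t|$.

Fix $i$. Taking $t=\tau e_i$ and integrating over $\tau\ge0$ gives

$$|K(f_i,X)|=2^{n+1}\int_Xf_i,$$

and the same holds for the dual problem. Setting $t_l=0$ for all $l\ne i$ projects $K$ onto its section $K(f_i,X)$, which is a Hanner body by (2.3). Thus equality holds throughout (2.7) for the pair $(f_i,X)$.

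By Theorem 2.7, after a rescaling $X=X_G$ and $f_i$ is adapted to $G$. The rescaling and the graph are determined by $X$ alone, so they are the same for every $i$. □

The duality equation for vector-maximization problems involves the sum $\sum_if_i(x^i)f_i^*(p^i)$, which is at most $1$ on $X\times P$ [15, 16]. Applying Theorem 2.7 to each term gives the sharp bound for its integral.

**Corollary 2.9.** *Under the assumptions of Theorem 2.8,*

$$\int_X\int_P\sum_{i=1}^kf_i(x^i)f_i^*(p^i)\,dp\,dx\ge\frac k{2(n+1)!},$$

*with equality in exactly the same cases.*

## 3. Random Supplies and Random Prices

We return to a single production function $f$. The number $f^*(p)$ is the least cost of one unit of output at prices $p$. We show that the mean output controls the lower tail of this cost as well as its mean.

Let $h(p)=\max_{x\in X}p^Tx$, which is the gauge of $P$. If $\varphi\ge0$ is continuous and homogeneous of degree $r\ge0$, then

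$$\int_{R^n_+}\varphi\,e^{-h}=\Gamma(n+1+r)\int_P\varphi.\tag{3.1}$$

So (2.6) can be written without reference to the dimension:

$$\int_Xf\cdot\int_{R^n_+}f^*e^{-h}\ge\frac12.\tag{3.2}$$

**Theorem 3.1.** *Let $f$ be a production function, $X$ a normal body, and $m=|X|^{-1}\int_Xf$. For every $\lambda>0$,*

$$|X|\int_{R^n_+}\big(1-e^{-\lambda f^*(p)}\big)e^{-h(p)}dp\ge\frac\lambda{2m+\lambda}.\tag{3.3}$$

*For every $0<r\le1$,*

$$m^r|X|\int_Pf^*(p)^rdp\ge\frac{\Gamma(1+r)}{2^r\,\Gamma(n+1+r)}.\tag{3.4}$$

*Both are equalities when $X=[0,1]^n$ and $f$ is linear.*

*Proof.* Apply (3.2) to the production function $f(x)+\lambda y$ on the normal body $X\times[0,1]$. Its integral is $|X|(m+\lambda/2)$. By (2.1), its conjugate is $\min\{f^*(p),\eta/\lambda\}$, where $\eta$ is the price of $y$. The new gauge is $h(p)+\eta$. Since

$$\int_0^\infty\min\{f^*(p),\eta/\lambda\}\,e^{-\eta}d\eta=\frac{1-e^{-\lambda f^*(p)}}\lambda,$$

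we obtain (3.3).

For $r=1$, (3.4) is (2.6). For $0<r<1$ we use the identity

$$z^r=\frac r{\Gamma(1-r)}\int_0^\infty(1-e^{-\lambda z})\lambda^{-1-r}d\lambda.$$

The right side of (3.3) is $\mathbb E(1-e^{-\lambda Z})$, where $Z$ is exponential with mean $1/(2m)$. Integrating (3.3) in $\lambda$ therefore gives

$$|X|\int_{R^n_+}(f^*)^re^{-h}\ge\mathbb EZ^r=\frac{\Gamma(1+r)}{(2m)^r}.$$

By (3.1), this is (3.4).

If $X=[0,1]^n$ and $f(x)=a^Tx$, then $2m=\sum_ja_j$. Under the density $e^{-h}$, the function $f^*$ then has the same law as $Z$, which gives equality. □

As $r\to0$, inequality (3.4) becomes Saint-Raymond's inequality. It thus joins that inequality to Theorem 2.7 by a family of sharp bounds.

For the cube, $e^{-h}$ is the density of independent exponential variables. Theorems 2.7 and 3.1 then give the following.

**Corollary 3.2.** *Let $f$ be a production function. Let $U$ have independent coordinates uniform on $[0,1]$, and let $W$ have independent exponential coordinates with mean $1$. Then*

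$$\mathbb Ef(U)\cdot\mathbb Ef^*(W)\ge\frac12,$$

*with equality if and only if $f$ is linear. Moreover, for every $\lambda>0$,*

$$\mathbb E\,e^{-\lambda f^*(W)}\le\frac{2\,\mathbb Ef(U)}{2\,\mathbb Ef(U)+\lambda}.$$

**Example 3.3.** Let $\mathcal S$ be any nonempty family of nonempty subsets of $\{1,\dots,n\}$, and let

$$f(x)=\max\Big\{\sum_{S\in\mathcal S}y_S:\ y\ge0,\ \sum_{S\in\mathcal S}y_S1_S\le x\Big\}$$

be its fractional packing number with capacities $x$. Then $f^*(p)=\min_{S\in\mathcal S}1_S^Tp$. So the expected weight of the lightest member of $\mathcal S$, under independent exponential weights of mean $1$, is at least $1/(2\,\mathbb Ef(U))$. For the paths between two vertices of a graph, this relation between shortest paths and maximum flows follows from [7, 8]. Here no integrality assumption on the blocker is needed.
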